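# Representing the whole solution set of inverse kinematics in polynomial time: all revolute arms, most targets and joint margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

The settings in which a robotic arm reaches a target are the globally optimal solutions of a non-convex box-constrained problem. They may form exponentially many components, and deciding whether there are any is NP-hard. We consider arbitrary serial arms with $n$ revolute joints, with either a position or a full pose as target. The joint limits and the cells of a grid are widened by a margin $t\in[0,\theta]$, where $\theta$ is at most half the mesh size. We compute two graphs which enclose, from inside and from outside, the set of cells containing an exact solution. Outside a set of targets and margins of normalized measure $\eta$, the two enclosures agree up to a fraction $\gamma$ of their cells. The running time is polynomial in $n$, $1/\theta$, $1/\gamma$ and $1/\eta$. With the same kind of exceptions, one can decide reachability, approximately count and sample the cells, and approximately minimize a separable criterion over the exact solutions. No genericity of the arm is assumed. The exponents are absolute but large.

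**Key Words:** Global optimization, optimal solution set, inverse kinematics, smoothed complexity, quantitative Sard theorem

**Mathematics subject classifications (MSC 2020):** 90C26, 90C60, 70B15, 14P10

## 1 Introduction

A redundant robotic arm can usually reach a target $P$ in many ways, and the choice among them depends on what the arm has to do next. If $g$ denotes the direct kinematics, one therefore wants to describe all settings $x$ within the joint limits for which $\|g(x)-P\|^2=0$.

For this purpose Eichfelder, Gerlach and Sumi [9] introduced $(\varepsilon,\delta)$-minimal sets. These are finite sets of $\varepsilon$-minimal points which come within distance $\delta$ of every global minimizer. Their modified αBB method computes such a set. Its iteration bound is exponential in the number $n$ of joints, and one of their examples with five joints was still running after three days.

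Faster bounding alone cannot resolve this, because an explicit list is in general exponentially long. A second difficulty is that an $\varepsilon$-minimal point need not be close to a solution, and a small residual does not prove that $P$ is reachable.

We address both difficulties for every arm with revolute joints. The list is replaced by a graph of polynomial size, and each of its accepted paths certifies an exact solution in a grid cell. Our main result, Theorem 3.6, states that this graph captures all but a prescribed fraction of the cells containing a solution. This holds for most targets and most values of a small margin on the cells and the joint limits. Unless P = NP, some targets have to be excluded (Example 4.2).

The main step is geometric (Theorem 3.5). Outside a set of targets of volume $\eta$, a residual below $(\rho\eta/n)^C$ on a set of settings implies a well-conditioned exact solution within distance $\rho$ of that set. Quantitative Sard theorems [11, 17] do not give this, since their constants grow exponentially with $n$. We show instead that most singular settings are harmless, because second-order motions fill a cone. The remaining ones satisfy a piecewise version of the Goh condition of control theory [1, 10]. We bound the volume of their values using a fact from line geometry and Helly's theorem.

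Exact methods are available for six joints [13] and, through polynomial optimization, for seven [15]. For longer arms there are non-convex quadratic formulations [16], and sum-of-squares relaxations of polynomial size whose success is certified afterwards [12]. The solution sets were studied as self-motion manifolds in [6].

Approximate solvability by discretizing intermediate frames is a known idea. See [8] for arms, and [4] for polynomial problems of bounded treewidth. These methods leave a residual. Passing from approximate to exact solutions under a perturbation of the input is in the spirit of smoothed analysis [14], and especially of the results of Beier and Vöcking [3] on binary problems. We also use the random sampling argument of Clarkson and Shor [7] and the counting algorithm of Arenas et al. [2]. We are not aware of a published polynomial bound for representing, counting or sampling the exact solutions of general revolute arms.

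Section 2 contains the model and three auxiliary results. In Section 3 we formulate and analyze the method. Section 4 applies it to the design problem of [9], and Section 5 discusses its limitations.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants which may change from line to line. The constants in $O(\cdot)$ are absolute as well.

Let $G=SE(3)$ be the group of rigid motions, written as $4\times4$ matrices with the Frobenius norm. Points of $\mathbb R^3$ are used in homogeneous coordinates. The Haar measure $\operatorname{vol}$ on $G$ is the product of the Lebesgue measure and the invariant probability measure on $SO(3)$. Let $G_0$ be the set of motions whose translation part has norm at most 3.

The Lie algebra $\mathfrak g$ consists of the velocity fields $y\mapsto\omega\times y+v$, which we identify with $(\omega,v)\in\mathbb R^6$. An *axis* is an element $(\omega,p\times\omega)$ with $\|\omega\|=1$, and $\omega$ is its direction.

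An *arm* consists of axes $\xi_i=(\omega_i,p_i\times\omega_i)$, $i=1,\dots,n$, and a tip $p_{n+1}$. We choose the origin and the unit of length such that $p_1=0$ and $\sum_i\|p_{i+1}-p_i\|\le1$. For a setting $x\in\mathbb R^n$ let
$$M_j(x):=e^{x_1\xi_1}\cdots e^{x_j\xi_j},\qquad \ell_j(x):=M_j\xi_jM_j^{-1}=M_{j-1}\xi_jM_{j-1}^{-1},$$
with $M_0=I$. The translation part of $M_j$ has norm at most 2, and $\|\ell_j\|\le2$.

We treat two tasks:

- the *pose task*, with $g:=M_n$, target space $\mathcal T:=G$ and $m:=6$;
- the *position task* of [9], with $g:=M_np_{n+1}$, $\mathcal T:=\mathbb R^3$ and $m:=3$.

Let $\operatorname{Reg}_\mu$ be the set of settings at which the $m$-th largest singular value of $Dg$ is at least $\mu$. For $Y\subset\mathbb R^n$, let $Y^\rho$ be its closed $\rho$-neighborhood in the maximum norm.

**Definition 2.1.** *Let $X^0=[l,u]\subset[-\pi,\pi]^n$, $0<\delta\le1$ and $\Gamma:=\delta\mathbb Z^n\cap[-5,5]^n$. For $t\in\mathbb R$, $a\in\Gamma$ and $P\in\mathcal T$ we set*
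$$X_t:=\prod_i[l_i-t,u_i+t],\qquad Q_a(t):=X_t\cap\prod_i\left[a_i-\tfrac\delta2-t,\ a_i+\tfrac\delta2+t\right],$$
$$S(P,t):=\{x\in X_t\mid g(x)=P\},\qquad A(P,t):=\{a\in\Gamma\mid P\in g(Q_a(t))\}.$$

If $S(P,t)$ is nonempty, it is the optimal solution set of
$$\min_{x\in X_t}\|g(x)-P\|^2. \tag{1}$$
For $0\le t\le\delta/2$, its Hausdorff distance from $A(P,t)$ in the maximum norm is then at most $\delta$. Note also that $Q_a(t)^\rho\subset Q_a(t+\rho)$.

**Definition 2.2.** *A* diagram *is a directed graph with layers $n,\dots,0$, one source in layer $n$, and some accepting nodes in layer $0$. Each arc leads from a layer $i$ to layer $i-1$ and has a label $a_i$. The diagram* represents *the set of label sequences $a$ of the paths from the source to an accepting node.*

We assume that $k$ binary digits of each input number can be obtained in time polynomial in $k$.

We use standard facts on semialgebraic sets [5]: quantifier elimination, semialgebraic choice, and the fact that a semialgebraic function on a curve is piecewise $C^1$ and monotone. In a semialgebraic family, the number of pieces is bounded uniformly in the parameters. We also use the Łojasiewicz inequality: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2=0$ implies $f_1=0$, then $|f_1|$ is bounded by a multiple of a positive power of $|f_2|$.

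Let $E_1,\dots,E_6$ be the standard basis of $\mathfrak g$. Given finitely many polynomials $f$ on $G\times G^r\times\mathbb R^k$ and numbers $N>0$, $0<\sigma\le\frac12$, we call a tangent vector $\dot z$ at $z$ *tame* if
$$\|\dot z\|\le N\quad\text{and}\quad|Df(z)\dot z|\le N(|f(z)|+\sigma)\ \text{ for all these } f.$$
The tame vectors at $z$ form a convex set.

**Lemma 2.3.** *Let $\Omega:=G_0^r\times[-2,2]^k$. Suppose that $r$, $k$, the number and degrees of the polynomials, and their absolute values on $G_0\times\Omega$ are bounded by absolute constants. Then the following holds for all $P\in G_0$ outside a set of volume $C\log(1/\sigma)/N$. For every $z\in\{P\}\times\Omega$ and every $e\in\{1,\dots,6\}$ there is a tame vector at $z$ with $\dot P=E_eP$.*

*Proof.* Fix $e$ and let $B$ be the set of those $P$ for which the conclusion fails at some $z$. Choose such a point $z(P)$ semialgebraically, treating $N$, $\sigma$ and the coefficients as parameters.

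An orbit $s\mapsto\exp(sE_e)P_0$, $s\in[0,1]$, is a segment or a circular arc. Up to finitely many points, its intersection with $B$ consists of at most $C$ arcs on which $z$ is $C^1$, each coordinate of $z$ is monotone, and each $f(z)$ is monotone and of constant sign. The derivative $\dot z$ along these arcs is not tame. Hence
$$N<\|\dot z\|+\sum_f\frac{|Df(z)\dot z|}{|f(z)|+\sigma}.$$
By monotonicity, the integral of the right-hand side over the arcs is at most $C\log(1/\sigma)$. So the orbit spends time at most $C\log(1/\sigma)/N$ in $B$. Only a bounded set of starting points $P_0$ contributes. Integration over $P_0$ and the invariance of $\operatorname{vol}$ give the assertion. □

The next lemma uses the particular structure of $SE(3)$.

**Lemma 2.4.** *Let $V\subset\mathfrak g$ be a subspace and let $\lambda\in\mathfrak g^*$ vanish on $V$ and on $[V,V]$. Let $\ell(s),\ell'(s)\in V$ be smooth curves of axes which are never parallel, and suppose that $\dot\ell=[\nu,\ell]$ and $\dot\ell'=[\nu,\ell']$ for a smooth curve $\nu(s)\in\mathfrak g$. Then $\lambda(\nu)=0$.*

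*Proof.* We use the dual numbers $\mathbb D=\mathbb R+\mathsf e\mathbb R$ with $\mathsf e^2=0$, and write $\operatorname{Du}$ for the coefficient of $\mathsf e$. Identify $(\omega,v)$ with $\omega+\mathsf ev\in\mathbb D^3$. The bracket becomes the cross product, and the axes are the vectors with $\langle\ell,\ell\rangle=1$. Moreover, $\lambda=\operatorname{Du}\langle w,\cdot\rangle$ for some $w\in\mathbb D^3$. The hypothesis says that
$$\langle w,y\rangle\ \text{ and }\ \langle w,y\times y'\rangle\ \text{ are real for all } y,y'\in V. \tag{2}$$

Put $r:=\langle w,\ell\rangle$, $r':=\langle w,\ell'\rangle$, $y_1:=\operatorname{Du}\langle\nu,\ell\rangle$ and $y_2:=\operatorname{Du}\langle\nu,\ell'\rangle$. For $a,b\in\{\ell,\ell'\}$ we have $\nu\times a\in V$ and $(\nu\times a)\times b=\langle\nu,b\rangle a-\langle a,b\rangle\nu$. Thus (2) gives
$$\lambda(\nu)=ry_1=r'y_2,\qquad ry_2=r'y_1.$$
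Assume that $\lambda(\nu)\ne0$ on an interval. Then $r^2=r'^2\ne0$ there. After changing the sign of $\ell'$ if necessary, $r=r'$. As $r\neq0$, we can write $w=\hat wz$ with $\hat w\in\mathbb D$ invertible and $\langle z,z\rangle=1$.

Let $d:=\ell-\ell'\in V$. Then $\langle z,d\rangle=0$, and $\Delta:=\langle d,d\rangle$ is constant with positive real part. The vectors $z,d,z\times d$ form an orthogonal basis of $\mathbb D^3$. Since $\dot d=\nu\times d$ is orthogonal to $z$ and $d$, we get $\dot d=\langle\nu,z\rangle\,z\times d$.

By (2), the number $\psi:=\langle w,d\times\dot d\rangle=\langle w,\nu\rangle\Delta$ is real. Since $\langle w,\nu\rangle$ is not real, it follows that $\psi\ne0$ and that $\Delta$ is not real.

With the constant $k:=(\hat w\Delta)^{-1}$ we have
$$d_1:=\dot d/\psi=k\,z\times d\in V,\qquad \dot d_1/\psi=-k^2d\in V.$$
Hence $\langle w,k^2d\times d_1\rangle=k^2$ is real. As $k$ is invertible, $k$ is real, and so $z\times d\in V$.

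Now write $\ell=rk\Delta\,z+a_1d+a_2\,z\times d$. Applying (2) to the pairs $(d,\ell)$ and $(\ell,z\times d)$ shows that $a_1$ and $a_2$ are real. The dual part of
$$1=\langle\ell,\ell\rangle=r^2k^2\Delta^2+(a_1^2+a_2^2)\Delta$$
is therefore a positive multiple of $\operatorname{Du}\Delta$. So $\Delta$ is real, a contradiction. □

We need a stable version of this statement. For $v=(v_1,\dots,v_6)\in\mathfrak g^6$ and $\alpha\in\mathbb R^6$ write $v\alpha:=\sum_i\alpha_iv_i$.

**Lemma 2.5.** *There are a finite set $\mathcal F$ of polynomials in $(\lambda,v,\alpha,\alpha')$ and a constant $c_0\in(0,1]$ with the following property. Let $\sigma\in[0,1]$, $\|\lambda\|=1$, $\|v_i\|\le2$ and $\alpha,\alpha'\in[-1,1]^6$. Let $\ell=v\alpha$ and $\ell'=v\alpha'$ be axes with directions $\omega,\omega'$. Let $\nu,\dot\alpha,\dot\alpha'$ have norm at most 1, and assume*

*(i) $|\lambda(v_i)|\le\sigma$ and $|\lambda([v_i,v_j])|\le\sigma$ for all $i,j$;*

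*(ii) $\|[\nu,\ell]-v\dot\alpha\|\le\sigma$ and $\|[\nu,\ell']-v\dot\alpha'\|\le\sigma$;*

*(iii) $|Df\cdot(0,0,\dot\alpha,\dot\alpha')|\le|f|+\sigma$ for all $f\in\mathcal F$.*

*Then $|\lambda(\nu)|\,\|\omega\times\omega'\|\le C\sigma^{c_0}$.*

*Proof.* Let $Z_0$ be the real algebraic set of all $(\lambda,v,\alpha,\alpha')$ for which (i) holds with $\sigma=0$ and $v\alpha,v\alpha'$ are axes. Consider the polynomial map $\Phi:=(\lambda,v,\langle v\alpha,v\alpha'\rangle)$.

We define algebraic sets $Z_0\supset Z_1\supset\cdots$ recursively. The set $Z_{k+1}$ consists of the singular locus of $Z_k$, its components of lower dimension, and, in each irreducible component of top dimension, the points where the restriction of $\Phi$ has less than its generic rank. The dimension drops at each step [5, Section 3.3], so the sequence ends with the empty set. Each $Z_k\setminus Z_{k+1}$ is a manifold on which $\Phi$ has locally constant rank. Its tangent spaces are cut out by the differentials of generators of the vanishing ideal of $Z_k$. Let $\mathcal F$ consist of such generators for all $k$.

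The data satisfying the hypotheses, including $\sigma$, form a compact semialgebraic set. By the Łojasiewicz inequality it suffices to prove $\lambda(\nu)=0$ when $\sigma=0$ and $\omega\times\omega'\ne0$.

In this case $(\lambda,v,\alpha,\alpha')$ lies in some $Z_k\setminus Z_{k+1}$. By (iii), the vector $(0,0,\dot\alpha,\dot\alpha')$ is tangent to this manifold. By (ii) it lies in the kernel of $D\Phi$. By the constant rank theorem it is the velocity of a smooth curve in $Z_k$ on which $\Phi$ is constant.

This curve yields axes $\ell(s),\ell'(s)$ in the fixed space $V=\operatorname{span}v$. For small $s$, the matrix $F=(\ell,\ell',\ell\times\ell')$ is invertible over $\mathbb D$, and $F^\top F$ is constant. Hence $\dot FF^{-1}$ is skew-symmetric, that is, it is the cross product with some $\nu(s)$. An element of $\mathfrak g$ is determined by its brackets with two non-parallel axes, so $\nu(0)=\nu$. Lemma 2.4 completes the proof. □

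## 3 The state merging method

The method branches on one joint at a time, from the tip to the base. It merges branches which lead to the same rounded state. A state $(Z,W)$ consists of a frame $Z$ and a symmetric matrix $W$ which accumulates the Gram matrix of the Jacobian columns.

Let $L(Z)$ be the linear map $b\mapsto Zb$ for the pose task and $b\mapsto Zbp_{n+1}$ for the position task. Here $4\times4$ matrices $b$ are read as vectors. The constant $C_1$ below is chosen sufficiently large, and then $c_1$ sufficiently small.

---

**Algorithm 1** The state merging method

**INPUT:** an arm, $X^0$, $P$, $\delta$, $t\in[0,\delta/2]$, and $\rho,\mu\in(0,\frac12]$

**OUTPUT:** diagrams $\mathcal D^-$ and $\mathcal D^+$, representing sets $A^-,A^+\subset\Gamma$

1. Set $h:=c_1\rho\mu^2/n^2$. Let $(I,0)$ be the source of both diagrams.
2. **for** $i=n,\dots,1$, all nodes $(Z,W)$ of layer $i$, and all $x_i\in h\mathbb Z\cap[-5,5]$ **do**
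   - Set $b:=Z^{-1}\xi_iZ$.
   - Round $(e^{x_i\xi_i}Z,\ W+bb^\top)$ entrywise to multiples of $h$, keeping the last row of the frame. Add the result to layer $i-1$.
   - In $\mathcal D^\pm$, join the two nodes by one arc for each label $a_i$ such that $x_i$ lies in the $i$-th factor of $Q_a(t\pm\rho/2)$. Store $x_i$ with the arc.
3. Accept a node $(Z,W)$ of layer 0 in $\mathcal D^+$ if $\|L(Z)I-P\|\le C_1nh$.
4. Accept it in $\mathcal D^-$ if, in addition, the $m$-th largest eigenvalue of $L(Z)WL(Z)^\top$ is at least $\mu^2/2$.

---

All evaluations and comparisons may be made with an error of $h$.

### 3.1 Correctness

For fixed $P$ and $\mu$ define
$$U(t):=\{a\mid\operatorname{dist}(P,g(Q_a(t)))\le\mu\},\qquad R(t):=\{a\mid P\in g(Q_a(t)\cap\operatorname{Reg}_\mu)\}.$$

**Lemma 3.1.** *Algorithm 1 runs in time polynomial in $n,1/\delta,1/\rho,1/\mu$, and*
$$R(t-\rho)\subset A^-\subset A(P,t)\subset A^+\subset U(t+\rho). \tag{3}$$
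*Given $a\in A^-$, a point of $Q_a(t)$ within distance $\varepsilon$ of an exact solution in $Q_a(t)$ can be computed in time polynomial in these quantities and $\log(1/\varepsilon)$.*

*Proof.* Left multiplication by a rigid motion preserves distances between matrices with last row $(0,0,0,1)$. Hence the rounding errors only add up. Along a path with stored values $x$, the frame in layer $i$ is within $Cnh$ of $T_i:=M_i^{-1}M_n$.

We have $\partial_iM_n=M_n(T_i^{-1}\xi_iT_i)$. Therefore, in layer 0, $L(Z)I$ is within $Cnh$ of $g(x)$, and $L(Z)WL(Z)^\top$ is within $Cn^2h$ of $Dg(x)Dg(x)^\top$. A state has boundedly many entries, each of size $O(n)$. This proves the bound on the running time.

Rounding a setting to $h\mathbb Z^n$ changes $g$ by $O(nh)$ and $DgDg^\top$ by $O(n^2h)$. This proves the first and third inclusions in (3). Every accepted path satisfies $\|g(x)-P\|\le Cnh\le\mu$, which gives the fourth.

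Now let $x$ belong to an accepted path of $\mathcal D^-$ with label $a$. Then $x\in\operatorname{Reg}_{\mu/2}$. In local coordinates at $P$, the derivative of $g$ at $x$ has a right inverse $B$ of norm at most $C/\mu$, and the second derivative has norm at most $Cn$.

Consider the map $y\mapsto y-(g(x+By)-P)$ on the ball whose radius is twice the initial residual. It is a contraction of this ball with factor at most $Cn^2h/\mu^2\le\frac12$. Its iterates give settings within $Cnh/\mu\le\rho/4$ of $x$, hence in $Q_a(t)$, and these converge geometrically to an exact solution. This proves the second inclusion. A path with a given label is found by graph search, so the last assertion follows as well. □

It remains to show that the sets in (3) have nearly the same size.

### 3.2 Degenerate settings

In this subsection we consider the pose task. Let $K:=10^4$ and $0<\sigma\le\frac12$.

**Definition 3.2.** *A setting $x$ is* $\sigma$-degenerate *if there are a unit covector $\lambda\in\mathfrak g^*$ and a partition of $\{1,\dots,n\}$ into at most $K$ intervals such that $|\lambda(\ell_i)|\le\sigma$ for all $i$, and $|\lambda([\ell_i,\ell_j])|\le\sigma$ whenever $i$ and $j$ lie in the same interval.*

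**Lemma 3.3.** *The poses within distance $\sigma$ of the image of the $\sigma$-degenerate settings form a set of volume at most $Cn^C\sigma^c$.*

*Proof.* We may assume that $\sigma$ is small. Put
$$\beta:=\sigma^{c_0/2}\ge\sigma,\qquad N:=c_2n^{-3}\sigma^{-c_0/4},$$
with a small absolute constant $c_2$.

*Step 1: the exceptional set.* Fix a partition, given by its *cuts* $0=j_0<\dots<j_r=n$ with $r\le K$. We introduce the following variables.

- The *global* variables are $P$, $\lambda$, one tuple $v\in\mathfrak g^6$ for each interval, and a frame $M_j$ for each cut $j$.
- The *local* variables of any other index $j$ are a frame $M_j$ and vectors $\alpha_j,\alpha'_j\in\mathbb R^6$.

Let $D$ be an absolute bound on the dimension of the space of global variables.

Let $\mathcal I\subset\{0,\dots,n\}$ consist of the cuts and at most $2(D+1)$ further indices. In the global variables and the local variables of $\mathcal I$, consider these polynomials:

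(a) the entries of $P-M_n$ and $M_0-I$;

(b) for indices $i-1<k$ in $\mathcal I$ and $H:=M_{i-1}^{-1}M_k$, the entries of $(H-I)p_i$, $(H-I)(p_i+\omega_i)$ and $(\omega_i^\top,0)(H-I)$;

(c) for each $j\in\mathcal I$ which is not a cut, the entries of $M_j\xi_jM_j^{-1}-v\alpha_j$ and $M_j\xi_{j+1}M_j^{-1}-v\alpha'_j$, and the polynomials $f(\lambda,v,\alpha_j,\alpha_j')$ for $f\in\mathcal F$. Here $v$ belongs to the interval containing $j$ and $j+1$.

We apply Lemma 2.3 to every partition and every $\mathcal I$. There are at most $Cn^C$ choices, so the exceptional sets have total volume at most $Cn^C\log(1/\sigma)/N\le Cn^C\sigma^c$.

Assume that $P$ lies in none of them, although $\|P-g(x)\|\le\sigma$ for a $\sigma$-degenerate $x$. We derive a contradiction.

*Step 2: compatible velocities.* Take $\lambda$ and the partition from Definition 3.2, and let $M_j=M_j(x)$. In each interval choose, among its axes $\ell_j$, a basis of their span with maximal volume. Pad it with zeros to obtain $v$. By Cramer's rule every axis of the interval equals $v\alpha$ for some $\alpha\in[-1,1]^6$. So we can choose $\alpha_j,\alpha'_j$ with $v\alpha_j=\ell_j$ and $v\alpha_j'=\ell_{j+1}$.

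Call $j$ *marked* if it is a cut or if $\|\omega_j\times\omega_{j+1}\|>\beta$. A *run* is a pair $i-1<k$ of consecutive marked indices. Choose $e$ with $|\lambda(E_e)|\ge1/\sqrt6$.

For each run, let $\mathcal I$ consist of the cuts and the two ends of the run. Consider the velocities of the global variables which have $\dot P=E_eP$ and extend to a tame vector for this $\mathcal I$. They form a convex set. Any $D+1$ of these sets intersect, by Step 1 applied to the union of their index sets. By Helly's theorem they all intersect.

Fix a common global velocity, and fix a tame extension of it for each run. Each extension provides velocities $\nu_j:=\dot M_jM_j^{-1}$ of norm $O(N)$ at the two ends of its run. By (a),
$$\|\nu_0\|\le CN\sigma,\qquad\|\nu_n-E_e\|\le CN\sigma. \tag{4}$$

*Step 3: adjacent runs.* Two adjacent runs assign velocities $\nu_j$ and $\tilde\nu_j$ to their common end $j$. These agree if $j$ is a cut. Otherwise, consider the difference of the two extensions in the global variables and the local variables of $j$. Its global part is zero. By (c), after division by $CN$ it satisfies the hypotheses of Lemma 2.5. The angle between $\ell_j$ and $\ell_{j+1}$ equals that between $\xi_j$ and $\xi_{j+1}$. Hence
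$$|\lambda(\nu_j-\tilde\nu_j)|\le CN\sigma^{c_0}/\beta=CN\beta. \tag{5}$$

*Step 4: a single run.* We claim that for each run $i-1<k$,
$$|\lambda(\nu_k-\nu_{i-1})|\le CNn^2\sqrt\beta. \tag{6}$$
After changing signs of axes and angles, we may assume $\|\omega_j-\omega_{j+1}\|\le C\beta$ for $i\le j<k$. For $H=M_{i-1}^{-1}M_k$ we have $\dot H=\zeta H$, where $\zeta:=M_{i-1}^{-1}(\nu_k-\nu_{i-1})M_{i-1}$.

Suppose first that $\|\xi_j-\xi_{j+1}\|\le\sqrt\beta$ for all $i\le j<k$. This includes the case $i=k$. Each factor of $H$ then moves the points $y=p_i$ and $y=p_i+\omega_i$ by $O(n\sqrt\beta)$. So $H$ moves them by $O(n^2\sqrt\beta)$. Tameness for (b) gives $\|\zeta y\|\le CNn^2\sqrt\beta$ at both points. Thus $\zeta$ is within $CNn^2\sqrt\beta$ of a multiple of $\xi_i$, and (6) follows from $|\lambda(\ell_i)|\le\sigma$.

Suppose next that $\|\xi_j-\xi_{j+1}\|>\sqrt\beta$ for some $i\le j<k$. Let $\omega$ be the direction of $\ell_j$. Then
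$$\ell_j-\ell_{j+1}=(0,y)+O(\beta)\quad\text{with } y\perp\omega,\ \|y\|\ge c\sqrt\beta.$$
The bounds on $\lambda(\ell_j-\ell_{j+1})$ and $\lambda([\ell_j,\ell_{j+1}])$ show that $\lambda(0,y)$ and $\lambda(0,\omega\times y)$ are $O(\beta)$. Consequently $\lambda$ has norm $O(n\sqrt\beta)$ on the space $\mathfrak h$ spanned by $\ell_i$ and the translations orthogonal to its direction.

On the other hand, $(\omega_r^\top,0)(e^{x_r\xi_r}-I)=0$ for each $r$. Telescoping gives $(\omega_i^\top,0)(H-I)=O(n^2\beta)$. By tameness for (b), $(\omega_i^\top,0)\zeta=O(Nn^2\beta)$. This means that $\nu_k-\nu_{i-1}$ is within $O(Nn^2\beta)$ of $\mathfrak h$, and (6) follows again.

Adding (4), (5) and (6) along the arm yields
$$1/\sqrt6\le CNn^3\sqrt\beta=Cc_2.$$
This is false if $c_2$ is small. □

For the other settings we use second-order motions. Fix $x$, and for $u\in\mathbb R^n$ put
$$Ju:=\sum_iu_i\ell_i,\qquad q(u):=\tfrac12\sum_{i<j}u_iu_j[\ell_i,\ell_j].$$
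If $u$ is small and has boundedly many nonzero entries, then
$$g(x+u)g(x)^{-1}=e^{u_1\ell_1}\cdots e^{u_n\ell_n}=I+Ju+\tfrac12(Ju)^2+q(u)+O(\|u\|^3), \tag{7}$$
and the derivative of the remainder with respect to these entries is $O(\|u\|^2)$.

We fix finitely many smooth charts $\chi$ with compact domains, such that every point of $G_0$ has a neighborhood of radius $c$ inside one of the domains.

**Lemma 3.4.** *Let $x$ be a setting which is not $\sigma$-degenerate, and let $\chi$ be such a chart for $g(x)$. Let $0<\rho\le\frac12$, $\kappa:=c\sigma^{114}$ and $s_1:=c\kappa^2\rho^2$. Then there is $w\in\mathbb R^6$ with $\|w\|\le C$ such that, for $0<s\le s_1$, the ball with center $\chi(g(x))+sw$ and radius $\kappa s/4$ is contained in*
$$\chi\big(g(\{x\}^\rho\cap\operatorname{Reg}_{c\kappa\sqrt s})\big).$$

*Proof.* We construct unit vectors $u^1,\dots,u^6\in\mathbb R^n$, each with at most 38 nonzero entries, and vectors $b_1,\dots,b_6\in\mathfrak g$. Given $b_1,\dots,b_{k-1}$, choose a unit covector $\lambda$ which vanishes on them.

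If $|\lambda(\ell_i)|>\sigma$ for some $i$, let $u^k$ be the $i$-th unit vector and $b_k:=\ell_i$. We say that $k$ is of the first type.

Otherwise $k$ is of the second type. Cut $\{1,\dots,n\}$ from left to right into maximal intervals on which $|\lambda([\ell_i,\ell_j])|\le\sigma$. There are more than $K$ of them. Using every second interval together with the index following it, we find 5000 pairs
$$i_1<j_1<i_2<j_2<\cdots\quad\text{with}\quad|\lambda([\ell_{i_r},\ell_{j_r}])|>\sigma.$$
Form consecutive groups of 19 pairs. There are more than 190 groups, while the supports of $u^1,\dots,u^{k-1}$ contain at most 190 indices in total. Choose a group such that the interval spanned by its 38 indices avoids these supports.

Let $T$ be the strictly upper triangular matrix on these 38 indices with entries $\lambda([\ell_i,\ell_j])$, $i<j$. Its $19\times19$ submatrix with rows $i_r$ and columns $j_r$ is triangular, and its determinant has modulus at least $\sigma^{19}$. Hence $T$ has distance at least $c\sigma^{19}$ from the matrices of rank at most 18.

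Let $\Pi$ be the orthogonal projection of $\mathbb R^{38}$ onto the kernel of $J$, which has codimension at most 6. The matrix $T-T^\top$ has rank at most 6, and $T+T^\top-\Pi(T+T^\top)\Pi$ has rank at most 12. It follows that $\|\Pi(T+T^\top)\Pi\|\ge c\sigma^{19}$. So there is a unit vector $u^k$, supported on the group, with
$$Ju^k=0,\qquad|\lambda(q(u^k))|\ge c\sigma^{19}.$$
Put $b_k:=q(u^k)$. For $r<k$, the mixed term of $q$ between $u^r$ and $u^k$ is $\frac12\sum_i\pm u^r_i[\ell_i,Ju^k]=0$, by the choice of the group.

In both cases $b_k$ has distance at least $c\sigma^{19}$ from the span of its predecessors. Thus $|\det(b_1,\dots,b_6)|\ge c\sigma^{114}$.

For $\tau\in[s/2,2s]^6$ define
$$u(\tau):=\sum_{\text{first type}}\tau_ku^k+\sum_{\text{second type}}\sqrt{\tau_k}\,u^k,\qquad\Psi(\tau):=\chi(g(x+u(\tau))).$$
By (7),
$$\Psi(\tau)=\chi(g(x))+B\tau+\mathcal R(\tau),\qquad\|\mathcal R\|\le Cs^{3/2},\qquad\|D\mathcal R\|\le Cs^{1/2}.$$
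The columns of $B$ are the vectors $b_kg(x)$, expressed in the chart. So $\|B\|\le C$ and $\|B^{-1}\|\le1/\kappa$.

Put $w:=B\mathbf 1$ with $\mathbf 1=(1,\dots,1)^\top$. For $s\le s_1$ and $\|y\|\le\kappa s/4$, the map $\tau\mapsto s\mathbf 1+B^{-1}(y-\mathcal R(\tau))$ sends the ball with center $s\mathbf 1$ and radius $s/2$ into itself. By Brouwer's theorem it has a fixed point $\tau$, and then $\Psi(\tau)=\chi(g(x))+sw+y$.

Finally, $\|u(\tau)\|\le C\sqrt s\le\rho$. The smallest singular value of $D\Psi(\tau)$ is at least $\kappa/2$, and $\|Du(\tau)\|\le C/\sqrt s$. By the chain rule, $x+u(\tau)\in\operatorname{Reg}_{c\kappa\sqrt s}$. □

### 3.3 The quality of the representation

**Theorem 3.5.** *There is an absolute constant $C_2$ such that the following holds for every arm with $n$ revolute joints and for both tasks. Let $\rho,\eta\in(0,\frac12]$ and $0<\mu\le(\rho\eta/n)^{C_2}$. Then every compact $Y\subset\mathbb R^n$ satisfies*
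$$\operatorname{vol}\big\{P\in\mathcal T\ \big|\ \operatorname{dist}(P,g(Y))\le\mu,\ \ P\notin g(Y^\rho\cap\operatorname{Reg}_\mu)\big\}\le\eta.$$

*Proof.* We begin with the pose task. Choose $\sigma=(\eta/n)^C$ such that the volume in Lemma 3.3 is at most $\eta/2$. Take $\kappa$ and $s_1$ from Lemma 3.4, and put $s_0:=c\eta\kappa^6s_1$. If $C_2$ is large, then $\mu\le\sigma$ and $\mu\le c\kappa s_0\le c\kappa\sqrt{s_0}$.

Write $\mathcal W:=g(Y^\rho\cap\operatorname{Reg}_\mu)$. By Lemma 3.3 it remains to consider poses $P\notin\mathcal W$ with $\|P-g(x)\|\le\mu$ for some $x\in Y$ which is not $\sigma$-degenerate.

Fix a $\kappa/8$-net of the ball of radius $C$ in $\mathbb R^6$, with $O(\kappa^{-6})$ points. Let $w'$ be a net point next to the vector $w$ of Lemma 3.4. Then $y:=\chi(P)$ satisfies
$$y\notin\chi(\mathcal W),\qquad y+sw'\in\chi(\mathcal W)\ \text{ for all } s\in[s_0,s_1]. \tag{8}$$
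For fixed $\chi$ and $w'$, let $F$ be the set of all $y$ satisfying (8). Its translates $F+ks_0w'$, for integers $0\le k\le s_1/s_0$, are pairwise disjoint and lie in a bounded set. Hence $F$ has measure at most $Cs_0/s_1$. Summing over all $\chi$ and $w'$ gives a volume of at most $C\kappa^{-6}s_0/s_1\le\eta/2$.

For the position task, append three joints through the tip, parallel to the third, second and third coordinate axes. Let $\tilde g$ be the pose map of the new arm, and let $\tilde Y:=Y\times[-\pi,\pi]^3$. The added joints realize every rotation about the tip, so
$$\tilde g(\tilde Y)=\{M\in G\mid Mp_{n+1}\in g(Y)\}.$$
They do not move the tip, and the map $M\mapsto Mp_{n+1}$ is a submersion with singular values at least 1. So a setting in $\operatorname{Reg}_\mu$ for $\tilde g$ restricts to a setting in $\operatorname{Reg}_\mu$ for $g$.

Consequently, if a position $P$ is exceptional for $Y$, then every $M$ with $Mp_{n+1}=P$ is exceptional for $\tilde Y$. The set of these $M$ has the same volume as the set of exceptional positions. The assertion follows after enlarging $C_2$. □

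The uniformity in $Y$ allows us to pass from one solution to nearly all of them.

**Theorem 3.6.** *Consider any arm with $n$ revolute joints, either task, and any box $X^0\subset[-\pi,\pi]^n$. Let $0<\theta\le\delta/2\le\frac12$ and $\gamma,\eta\in(0,\frac12]$. Run Algorithm 1 with $\rho=(\theta\gamma\eta/n)^{C_3}$ and $\mu=\rho^{C_4}$, where $C_3,C_4$ are suitable absolute constants.*

*(i) For all $P\in\mathcal T$ and $t\in[0,\theta]$, the running time is polynomial in $n,1/\theta,1/\gamma,1/\eta$, and $A^-\subset A(P,t)\subset A^+$.*

*(ii) For all $(P,t)\in\mathcal T\times[0,\theta]$ outside a set of measure at most $\eta\theta$,*
$$|A^-|\ge(1-\gamma)\,|A^+|.$$

*(iii) Assertion (ii) remains true if $A^-$ and $A^+$ are intersected with any fixed subset of $\Gamma$. The exceptional set then depends on this subset.*

*Proof.* Part (i) follows from Lemma 3.1. For (ii), put $\gamma':=\gamma/3$ and $\Lambda:=1+\log|\Gamma|\le Cn/\theta$.

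We first show that for each fixed $s\in\mathbb R$,
$$|R(s+\rho)|\ge(1-\gamma')\,|U(s)| \tag{9}$$
holds for all $P$ outside a set of volume $C\Lambda\rho/\gamma$.

Let $k\le|\Gamma|$ be a power of two. Let $B_k$ be the set of targets for which (9) fails and $k\le|U(s)|<2k$. Select each $a\in\Gamma$ independently with probability $1/(2k)$, and let $Y$ be the union of the selected boxes $Q_a(s)$.

For $P\in B_k$ we have $|R(s+\rho)|<2k$ and $|U(s)\setminus R(s+\rho)|>\gamma'k$. The probability that no element of the first set and at least one element of the second set is selected is therefore at least
$$\left(1-\tfrac1{2k}\right)^{2k}\left(1-e^{-\gamma'/2}\right)\ge\gamma'/16.$$
In this event $\operatorname{dist}(P,g(Y))\le\mu$ and $P\notin g(Y^\rho\cap\operatorname{Reg}_\mu)$.

Since $\rho\le1/n$, we may apply Theorem 3.5 with $\rho$ in place of $\eta$, provided $C_4\ge3C_2$. Taking expectations gives $\operatorname{vol}B_k\le16\rho/\gamma'$. There are $O(\Lambda)$ values of $k$, which proves the claim.

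Next fix $P$. Let $F(s):=1+\log|A(P,s)|$, with $F(s):=0$ if $A(P,s)$ is empty. This function is nondecreasing with values in $[0,\Lambda]$. Thus
$$\int_0^\theta\big(F(t+2\rho)-F(t-2\rho)\big)\,dt\le4\rho\Lambda.$$
For $t$ outside a set of length $4\rho\Lambda/\gamma'$, the integrand is at most $\gamma'$, and then
$$|A(P,t-2\rho)|\ge(1-\gamma')\,|A(P,t+2\rho)|. \tag{10}$$
For $P$ outside a fixed bounded set, both sides vanish.

By Fubini's theorem, (10) and the two instances $s=t-2\rho$ and $s=t+\rho$ of (9) hold outside a set of measure $C\Lambda\rho/\gamma$. This is at most $\eta\theta$ if $C_3$ is large. Together with (3) they give
$$\begin{aligned}|A^-|&\ge|R(t-\rho)|\ge(1-\gamma')|U(t-2\rho)|\ge(1-\gamma')|A(P,t-2\rho)|\\&\ge(1-\gamma')^2|A(P,t+2\rho)|\ge(1-\gamma')^2|R(t+2\rho)|\\&\ge(1-\gamma')^3|U(t+\rho)|\ge(1-\gamma)|A^+|.\end{aligned}$$
The same argument applies when all sets are intersected with a fixed subset of $\Gamma$. This proves (iii). □

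## 4 An application to robot design

We return to the questions of [9]: whether a target is reachable, which settings reach it, and how to choose among them.

A diagram is a nondeterministic finite automaton. We use the following result of [2]. Given such an automaton, a length $n$ and $\gamma>0$, a randomized algorithm estimates the number of accepted words of length $n$ within a factor $1\pm\gamma$, with probability at least $3/4$. If there are such words, one can also sample them with total variation distance at most $\gamma$ from the uniform distribution. The time is polynomial in the size of the automaton, $n$ and $1/\gamma$.

Below, to *compute a solution* means to approximate an element of $S(P,t)$ to any accuracy $\varepsilon$, at a cost which is also polynomial in $\log(1/\varepsilon)$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.6, each of the following can be done for all $(P,t)$ outside a set of measure $\eta\theta$, in time polynomial in $n,1/\theta,1/\gamma,1/\eta$.*

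*(a) Decide whether $S(P,t)$ is empty, and compute a solution if it is not.*

*(b) With a randomized algorithm, estimate $|A(P,t)|$ within a factor $1\pm\gamma$. If $A(P,t)\neq\emptyset$, sample from it with total variation distance at most $\gamma$ from the uniform distribution, and compute a solution in the sampled cell.*

*(c) Let $\varphi(x)=\sum_i\varphi_i(x_i)$ be fixed independently of $(P,t)$, where the $\varphi_i$ are 1-Lipschitz and can be evaluated in polynomial time. If $S(P,t)\ne\emptyset$, compute a solution whose value is within $4n\delta$ of $\min_{S(P,t)}\varphi$.*

*(d) List $A(P,t)$ exactly, with a solution in each cell. Here the time is also polynomial in $|A(P,t)|$. If $S(P,t)\neq\emptyset$, this yields an $(\varepsilon,2\delta\sqrt n)$-minimal set for (1), all of whose points are within $\varepsilon$ of an exact solution.*

*Proof.* Solutions in the cells of $A^-$ are provided by Lemma 3.1.

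(a) By Theorem 3.6, either $A^+$ is empty or $A^-$ is not. Graph search tells which case holds.

(b) Apply [2] to $\mathcal D^-$, using $\gamma/3$ both there and in Theorem 3.6.

(c) Assume $\varphi_i(0)=0$, and round each $\varphi_i(a_i)$ to a multiple of $\delta$ with error at most $\delta$. The rounded sum has $O(n/\delta)$ different sublevel sets in $\Gamma$. Apply Theorem 3.6(iii) to each of them, with $\eta$ divided by their number. Then the rounded sum has the same minimum on $A^-$ as on $A(P,t)$. A shortest path in $\mathcal D^-$ attains it. On each cell, the rounded sum differs from $\varphi$ by at most $2n\delta$.

(d) For $k=1,2,\dots$ run Algorithm 1 with $2^{-k}$ and $2^{-k}\eta$ in place of $\gamma$ and $\eta$. List $A^-$ and $A^+$, and stop when they coincide. Listing takes polynomial time per element, since graph search decides whether a partial label sequence can be completed. Outside the union of the exceptional sets we have $|A^+|\le2|A(P,t)|$ and $|A^+\setminus A^-|\le2^{1-k}|A(P,t)|$. So the procedure stops once $2^{k-1}>|A(P,t)|$. Each cell has diameter at most $2\delta\sqrt n$. □

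For an arm without joint limits we take $X^0=[-\pi,\pi]^n$. Then reachability does not depend on $t$, so (a) concerns the unmodified arm. The next example shows that neither the implicit representation nor the exceptional set can be avoided, even for such arms.

**Example 4.2.** Let $n=2k$ with $k\ge2$. Place two horizontal, non-parallel axes through each of the points $(0,0,(j-1)/k)$, $j=1,\dots,k$, and let the tip be $(0,0,1)$. The arm has $k$ sections of length $1/k$.

(a) Let the two directions in each pair be $(1,0,0)$ and $(0,1,0)$. Each section can point in any direction, so every position in the unit ball is reachable. Suppose that
$$1-(2-\sqrt2)/k<\|P\|<1.$$
Then the directions of consecutive sections enclose an acute angle in every solution. Hence $\cos x_{2j-1}\cos x_{2j}>0$ for $j\ge2$. Given the directions of the sections, each $\cos x_{2j-1}$ can be chosen with either sign. So the solution set has at least $2^{k-1}$ components, for a set of targets of volume at least $c/k$.

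(b) Let the $j$-th pair have the directions $(1,0,0)$ and $(\operatorname{Re}z_j,\operatorname{Im}z_j,0)/|z_j|$, where $z_j$ is a non-real Gaussian integer. As target pose take a rotation about the vertical axis, identified with a complex number of modulus one.

The tip is then at maximal distance, so every section must point upwards. This leaves two choices for each pair modulo $2\pi$. Either both angles are $0$, or both are $\pi$, which produces the rotation $\bar z_j/z_j$.

Now take an instance of the NP-complete problem of exact cover by 3-sets. Assign to the elements $e$ Gaussian primes $\pi_e$ lying over distinct rational primes congruent to 1 modulo 4. These can be found in polynomial time. Let $z_j$ be the product of the $\pi_e$ over the $j$-th set, and let the target be $\prod_e\bar\pi_e/\pi_e$. By unique factorization, the target is reachable if and only if an exact cover exists. Thus deciding reachability for all poses is NP-hard.

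## 5 Outlook

The results are complexity statements, and we have made no numerical experiments. The exponents come from the Łojasiewicz inequality and from generous counting, so Algorithm 1 is not practical with the parameters of Theorem 3.6. However, the inclusions (3) hold for every choice of $\rho$ and $\mu$. An implementation could therefore refine adaptively, use αBB bounds to discard states, and monitor the gap between the two diagrams.

Three cases are not covered. First, we have not treated prismatic joints, because Lemma 2.4 needs two axes of rotation. Second, the margin cannot be fixed at $t=0$ in our proof, since Lemma 3.4 moves joints in both directions. Third, for an unreachable target we detect that the optimal value of (1) is positive, but we do not represent the settings which come closest to it.
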